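\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand\R{\mathbb{R}}
\newcommand\ve{\varepsilon}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cN{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{THEOREM}[section]
\newtheorem{Definition}[Theorem]{DEFINITION}
\newtheorem{Lemma}[Theorem]{LEMMA}
\newtheorem{Corollary}[Theorem]{COROLLARY}
\newtheorem{Proposition}[Theorem]{PROPOSITION}

\title{The Worst-Case Price of Finite Memory in Risk-Averse Mean-Variance Control of Diffusions\footnote{{\bf ams classification:} 93E20, 60H10, 68Q17.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HJB approach to mean-variance control adds the accumulated reward to the state. We determine how much is lost when this variable is replaced by a memory with $M\ge2$ states. The diffusion is uniformly non-degenerate, its coefficients and the running reward are bounded and Lipschitz, and the risk aversion $\theta$ is positive. The loss is at most $108\,\theta(FT)^2/M$, where $T$ is the horizon and $F$ is the oscillation of the running reward. This holds in every dimension, with controlled drift and volatility. The order $1/M$ is optimal in the worst case, already for scalar equations with additive noise and fixed Lipschitz constants. One such problem loses at least a multiple of $1/(M\log^2M)$ for all $M$, and for every $\gamma\in(1,4/3)$ there is one whose loss has exact order $M^{-\gamma}$.
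\end{abstract}

{\bf keywords:} mean-variance, stochastic control, Markov strategies, finite memory, lower bounds.

\section{Introduction}

The mean-variance criterion of Markowitz \cite{Mar} does not obey Bellman's principle. Li and Ng \cite{LN} and Zhou and Li \cite{ZL} got round this by passing to a family of problems with quadratic cost. When the reward contains a time integral, a second step is needed, because the square of an integral is not an additive functional. Aivaliotis and Veretennikov \cite{AV} make the accumulated reward a new state variable $y$, regularise the resulting HJB equation and obtain nearly optimal strategies. They stress \cite[Section 5.1]{AV} that their Markov strategies are functions of $y$ as well as of the original state $x$.

The same enlargement of the state is used for other risk criteria by Miller and Yang \cite{MY} and by Isoh\"at\"al\"a and Haskell \cite{IH}. For coherent risk measures and uncontrolled volatility, Berry, Bonalli and Pfeiffer \cite{BBP} have recently constructed nearly optimal feedbacks that are Lipschitz in $(x,y)$. In these papers the controller stores a real number. For finite Markov decision processes, Mannor and Tsitsiklis \cite{MT} show that the accumulated reward cannot be discarded, and Piribauer, Sankur and Baier \cite{PSB} obtain optimal finite-memory strategies for integer rewards by recording the reward exactly up to a threshold. Exact recording is not available for a diffusion. We are not aware of published bounds on the memory needed for its mean-variance control.

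Let $W$ be a $d$-dimensional Wiener process and consider
\begin{equation}\label{sde}
\begin{aligned}
dX_t&=b(\alpha_t,t,X_t)\,dt+\sigma(\alpha_t,t,X_t)\,dW_t,& X_0&=x_0\in\R^d,\\
dY_t&=f(\alpha_t,t,X_t)\,dt,& Y_0&=0.
\end{aligned}
\end{equation}
A strategy $\alpha$ is a progressively measurable process with values in a compact set $A\subset\R^\ell$, on any filtered space carrying $W$. For a fixed $\theta>0$ put
\[
G=Y_T+\Phi(X_T),\qquad v^\alpha=EG-\theta\Var G,\qquad v=\sup_\alpha v^\alpha .
\]
Let $v_M$ be the supremum over controllers which see $t$ and $X_t$ and keep everything else in a memory with $M$ states (Definition \ref{def}). Let $F=\sup f-\inf f$.

We ask how far the dependence on $y$ in \cite{AV} can be reduced. The answer is that, for an absolute constant $c_0>0$, every $\theta>0$ and every $M\ge2$,
\begin{equation}\label{main}
\frac{c_0}{M}\ \le\ \sup\frac{v-v_M}{\theta(FT)^2}\ \le\ \frac{108}{M}.
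\end{equation}
The supremum is over all problems with $F>0$, in all dimensions, that satisfy the assumptions (A$_0$) of \cite{AV}. These ask for bounded Lipschitz coefficients and non-degenerate noise. Rounding $Y_t$ to $M$ levels has squared error of order $M^{-2}$, so one might have expected that rate. But the controller does not observe $Y_t$. It has to compute it with the same $M$ states.

The upper bound is proved in Section \ref{sec:up}, where $Y$ is replaced by a counter. The main point is that a controller who optimises against the counter gains little from the counter's errors. Section \ref{sec:est} shows that a small memory cannot compute the integral of a rapidly oscillating function of a Wiener process. In Section \ref{sec:low} we construct problems with Lipschitz data in which every nearly optimal strategy has to produce such an integral and then to know its value. The problem giving the left side of \eqref{main} depends on $M$, although its bounds and Lipschitz constants do not. The construction also gives a single problem with loss at least a multiple of $1/(M\log^2M)$, and problems with loss of exact order $M^{-\gamma}$ for each $\gamma\in(1,4/3)$.

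\section{Mean-Variance Control with Finite Memory}

Throughout the paper $\theta>0$, and the following conditions hold.
\begin{enumerate}
\item[{\bf (A$_0$)}]
\begin{itemize}
\item $b,\sigma,f$ are bounded and continuous, and Lipschitz in $(t,x)$ uniformly in $a\in A$.
\item $\sigma\sigma^T$ is uniformly positive definite.
\item $\Phi$ is continuous and has at most polynomial growth.
\end{itemize}
\end{enumerate}

\begin{Definition}\label{def}
A strategy has $M$ states if there are an adapted right-continuous process $S$ with at most $M$ values and a Borel function $a$ such that $\alpha_t=a(t,X_t,S_t)$ for a.e.\ $t$, and $\Xi=(X,S)$ is a Markov process. The supremum of $v^\alpha$ over these strategies is denoted by $v_M$.
\end{Definition}

The process $\Xi$ need not be time-homogeneous. The memory may be updated at prescribed times, at hitting times or at random, and as often as desired. The Markov property only forbids the updates to use past information that has not been stored. For such a strategy we write
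\[
\cF_t=\sigma(\Xi_s:s\le t),\qquad \cG_t=\sigma(\Xi_s:s\ge t),
\]
both completed. These $\sigma$-fields are conditionally independent given $\Xi_t$.

We use the dual representation of \cite{AV} in the following form. For any square integrable $G$,
\begin{equation}\label{dual}
EG-\theta\Var G=\max_{c\in\R}\Big\{c-\frac1{4\theta}-\theta E(G-c)^2\Big\},
\end{equation}
and the maximum is attained at $c=EG+1/(2\theta)$.

\begin{Lemma}\label{target}
Let $\alpha$ have reward $G$, and let $c=EG+1/(2\theta)$. If $G'$ is the reward of any other strategy, then
\[
E(G-c)^2-E(G'-c)^2\le (v-v^\alpha)/\theta .
\]
\end{Lemma}
\begin{proof}
For this $c$, the expression in braces in \eqref{dual} equals $v^\alpha$ for $G$ and is at most $v$ for $G'$.
\end{proof}

\section{Counting Strategies}\label{sec:up}

Adding a constant to $f$ does not change $v-v_M$, so we assume $0\le f\le F$. We may take $F>0$, since a constant $f$ is covered by letting $F\downarrow0$.

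Fix $n>0$. Call a strategy \emph{extended} if it is predictable and its filtered space also carries a Poisson random measure $\cN$ on $(0,T]\times[0,F]$ with intensity $n\,dt\,du$. Write $f_s=f(\alpha_s,s,X_s)$ and put
\[
N_t=\int_{(0,t]\times[0,F]}1_{\{u\le f_s\}}\,\cN(ds,du),\qquad R=\frac{N_T}{n}-Y_T,\qquad \ve^2=\frac{FT}{n}.
\]
This is randomised counting in the spirit of Morris \cite{Mor}. We have $ER=0$ and $ER^2\le\ve^2$. The reward according to the counter is $\tilde G=G+R=N_T/n+\Phi(X_T)$, and we set $\tilde v^\alpha=E\tilde G-\theta\Var\tilde G$.

A strategy that reads the counter can correlate $G$ with $R$. Cauchy--Schwarz bounds the covariance by a multiple of $\ve$, which would only give the rate $M^{-1/2}$. Near the optimum the covariance is much smaller.

\begin{Lemma}\label{cov}
Every extended strategy satisfies $|\Cov(G,R)|\le\ve\sqrt{(v-v^\alpha)/\theta}$.
\end{Lemma}
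\begin{proof}
Enlarge the space and the filtration by an independent copy $\cN'$ of $\cN$, and let
\[
\Pi_t=N_t+\int_{(0,t]\times[0,F]}1_{\{u>f_s\}}\,\cN'(ds,du).
\]
This counting process has compensator $nFt$. By \cite[Theorem II.6.3]{IW} it is a Poisson process, and for each $s$ the increments of $W$ after $s$, the increments of $\Pi$ after $s$ and the past up to $s$ are independent. Hence $W$ remains a Wiener process for the same filtration under $P(\cdot\mid\Pi_T=k)$, for every $k$. So $\alpha$ is a strategy under each of these measures, and
\[
E(G\mid\Pi_T)-\theta\Var(G\mid\Pi_T)\le v.
\]
Taking expectations gives $\theta\Var E(G\mid\Pi_T)\le v-v^\alpha$.

The conditional expectation of $\Pi_T/n-FT$ given the original space is $R$. Therefore
\[
\Cov(G,R)=\Cov(G,\Pi_T/n)=\Cov\big(E(G\mid\Pi_T),\Pi_T/n\big).
\]
Since $\Var(\Pi_T/n)=\ve^2$, the claim follows.
\end{proof}

Next we solve the problem for $(X,N)$ with one additional bit of memory. The bit provides hysteresis, a standard device in hybrid control, and lets us avoid equations with discontinuous volatility.

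Let $L^a$ be the generator of $X$ under the action $a$, and let $Q=[0,T)\times\{|x|<K\}$. We use the following classical result on uniformly parabolic Bellman equations (see \cite{Wang,CKS}). Suppose that $k\ge0$ and $h$ are continuous on $A\times\bar Q$ and locally Lipschitz in $(t,x)\in Q$, uniformly in $a$. Then the equation
\[
\partial_tu+\inf_{a\in A}\{L^au-k(a,t,x)u+h(a,t,x)\}=0\quad\text{in }Q,
\]
with continuous data on the lateral and terminal boundary, has a solution in $C(\bar Q)\cap C^{1,2}(Q)$.

\begin{Lemma}\label{feedback}
For every $c\in\R$ and $\eta>0$, the infimum of $E(\tilde G-c)^2$ over extended strategies is attained to within $\eta$ by a strategy
\[
\alpha_t=a(t,X_t,N_{t-},I_{t-}).
\]
Here $I_t\in\{0,1\}$ changes when $X$ hits a closed set determined by the current value of $I$. The closed-loop system has a unique strong solution from every initial time and state.
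\end{Lemma}
\begin{proof}
Put $g_i(x)=(\Phi(x)+i/n-c)^2$ and let $K$ be a large integer. Set $u_K=0$. For $i=K-1,\dots,0$ solve $\inf_aH_i(a,t,x)=0$ in $Q$, where
\[
H_i(a,t,x)=\partial_tu_i+L^au_i+nf(a,t,x)(u_{i+1}-u_i),
\]
with boundary data $g_i$. By the maximum principle, all $u_i$ are bounded by a fixed polynomial in $K$. For small $\kappa>0$ let
\[
\zeta=(T-\kappa)\wedge\inf\{t:|X_t|\ge K-1\text{ or }N_t=K\}.
\]
For every extended strategy, It\^o's formula gives
\begin{equation}\label{ito}
Eu_{N_\zeta}(\zeta,X_\zeta)=u_0(0,x_0)+E\int_0^\zeta H_{N_t}(\alpha_t,t,X_t)\,dt .
\end{equation}
The probability that $\sup_t|X_t|\ge K-1$ or $N_T\ge K$ decays faster than any power of $K$, uniformly over strategies. Also each $u_i$ is uniformly continuous. So we can choose $K$, and then $\kappa$, such that the left side of \eqref{ito} is within $\eta/4$ of $E(\tilde G-c)^2$ for all extended strategies. As $H_i\ge0$, it remains to make the last term of \eqref{ito} at most $\eta/2$.

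Divide $\R^d$ into a lattice of open cubes, and let $\Sigma$ be the union of their faces. The functions $H_i$ are bounded and uniformly continuous on $A\times[0,T-\kappa]\times\{|x|\le K-\frac12\}$. If the cubes are small enough, then for each $i<K$ and each cube $D$ meeting $\{|x|\le K-1\}$ there is a piecewise constant function $a_{i,D}$ with
\[
H_i(a_{i,D}(t),t,x)\le\eta/(4T),\qquad x\in D,\quad t\le T-\kappa.
\]
In all other cases let $a_{i,D}(t)$ be a fixed action $a_*$.

While $I=1$, use $a_{N_{t-},D}(t)$, where $D$ is the cube containing $X_t$, and switch to $I=0$ on hitting $\Sigma$. While $I=0$, use $a_*$, and switch to $I=1$ when $\dist(X_t,\Sigma)\ge\rho$. On $\Sigma$ itself always use $a_*$. Between switches and jumps of $N$ the action depends on time only, so \eqref{sde} is uniquely and strongly solvable there. Switches do not accumulate, since the coefficients are bounded and $X$ travels a distance $\rho$ between two of them.

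Before $\zeta$, the mode $I=0$ occurs only within distance $\rho$ of finitely many hyperplanes of the form $\{x^l=\text{const}\}$. The quadratic variation of each coordinate of $X$ grows at a rate bounded below, and its expected local times are bounded by Tanaka's formula. The occupation times formula shows that the expected time spent in this mode before $\zeta$ is $O(\rho)$. For small $\rho$ it contributes at most $\eta/4$.
\end{proof}

\begin{Theorem}\label{upper}
Assume (A$_0$) and $\theta>0$. For every $M\ge2$ there is a strategy with $M$ states, adapted to the filtration of $W$, such that
\[
v-v^\alpha\le\frac{108\,\theta(FT)^2}{M}.
\]
\end{Theorem}
\begin{proof}
Let $m=\lfloor M/2\rfloor$ and choose $n$ with $nFT=m/2$. Then $\ve^2=2(FT)^2/m$.

Take a predictable strategy $\alpha^0$ with $v^{\alpha^0}\ge v-\theta\ve^2$ and adjoin an independent $\cN$. For this strategy $G$ and $R$ are uncorrelated, so $\tilde v^{\alpha^0}\ge v-2\theta\ve^2$. Let $c$ be the maximiser in \eqref{dual} for its counted reward. Apply Lemma \ref{feedback} with this $c$ and $\eta=\ve^2$. By \eqref{dual}, the resulting strategy $\alpha$ has $\tilde v^\alpha\ge v-3\theta\ve^2$.

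Put $\delta=v-v^\alpha$. Since $\tilde v^\alpha=v^\alpha-2\theta\Cov(G,R)-\theta ER^2$, Lemma \ref{cov} gives
\[
\delta\le3\theta\ve^2+2\ve\sqrt{\theta\delta},\qquad\text{hence}\qquad\delta\le9\theta\ve^2 .
\]

Now fix a realisation $\nu$ of $\cN$. The same feedback defines a strategy $\alpha^\nu$ adapted to $W$. At each point $(s,u)$ of $\nu$ it increases the counter if $f_s\ge u$. The process $(X,N,I)$ is Markov under $\alpha^\nu$, because its future is determined by its present state and the future increments of $W$. The reward of $\alpha^\nu$ has the law of $G$ given $\cN=\nu$. Conditioning does not increase the expected variance, so the non-negative quantity $v-v^{\alpha^\nu}$ has mean at most $\delta$.

By Markov's inequality, $\nu$ has fewer than $m$ points with probability at least $1/2$. For some such $\nu$ we therefore have
\[
v-v^{\alpha^\nu}\le2\delta\le36\,\theta(FT)^2/m.
\]
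This strategy has at most $2m\le M$ states, and $m\ge M/3$.
\end{proof}

In particular, $v$ is unchanged if only strategies adapted to $W$ are allowed.

\section{Estimation with Finite Memory}\label{sec:est}

\subsection{Sums of random signs}

The discrete question behind the lower bound is a form of the coin problem, for which polynomial memory bounds were proved by Braverman, Garg and Woodruff \cite{BGW} and by Braverman, Garg and Zamir \cite{BGZ}. The next lemma has the same cubic scaling as the threshold found in \cite{BGZ}, and we claim no novelty for that scaling. We need unequal weights, and a bound that counts only a chosen subset of the states. The energy computation in the proof is a dual form of the comparison between spread and second moment that Paterson et al.\ \cite[Section 5.2]{PPTWZ} used for the overhang problem.

\begin{Lemma}\label{coin}
Let $S_0,\dots,S_n$ take finitely many values and let $\epsilon_1,\dots,\epsilon_n\in\{-1,1\}$. Suppose that, given $(S_0,\epsilon_1,S_1,\dots,\epsilon_{k-1},S_{k-1})$, the sign $\epsilon_k$ is fair and the law of $(\epsilon_k,S_k)$ depends only on $S_{k-1}$. Let $r_k\ge0$ be constants and $B_k=\sum_{i\le k}r_i\epsilon_i$. For any sets of states $\Gamma_0,\dots,\Gamma_{n-1}$,
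\[
E\Var(B_n\mid S_n)\ \ge\ P(S_k\in\Gamma_k\text{ for all }k<n)\sum_{k=1}^nr_k^2-\Big(2\sum_{k=1}^n|\Gamma_{k-1}|\,r_k^3\Big)^{2/3}.
\]
\end{Lemma}
\begin{proof}
For $k<n$ let $I_k$ be the indicator that $S_i\in\Gamma_i$ for all $i\le k$. Put $I_n=I_{n-1}$, $p=EI_n$ and $S_k'=(S_k,I_k)$. Define
\[
\hat B_k=E(B_k\mid S_k'),\qquad\tilde B_k=\hat B_{k-1}+r_k\epsilon_k,\qquad D_k=E(B_k-\hat B_k)^2 .
\]
Then $D_0=0$ and $D_n\le E\Var(B_n\mid S_n)$. The hypothesis gives $\tilde B_k=E(B_k\mid S'_{k-1},\epsilon_k,S'_k)$. Hence
\begin{equation}\label{pyth}
E(\tilde B_k\mid S_k')=\hat B_k,\qquad E(\tilde B_k-\hat B_k)^2=D_k-D_{k-1}.
\end{equation}
For $k<n$, on $\{I_k=1\}$ the variable $\hat B_k$ lies in a set $C_k$ of at most $|\Gamma_k|$ points.

We construct test functions $\psi\ge0$ that are Lipschitz and compactly supported, with $\psi(y)+y^2$ convex. A \emph{cut} of radius $r$ at $z$ replaces $\psi(y)+y^2$ by its chord on $[z-r,z+r]$. It preserves these properties and does not decrease $\psi$. The new value at $z$ is $\frac12(\psi(z-r)+\psi(z+r))+r^2$.

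Let $\psi_n=0$, and obtain $\psi_{k-1}$ from $\psi_k$ by successive cuts of radius $r_k$ at the points of $C_{k-1}$. Then
\[
\psi_{k-1}(z)\ge\tfrac12\big(\psi_k(z-r_k)+\psi_k(z+r_k)\big)+r_k^2,\qquad z\in C_{k-1}.
\]
Use $I_k\le I_{k-1}$, and then \eqref{pyth} with Jensen's inequality for $\psi_k(y)+y^2$. This gives
\begin{align*}
EI_{k-1}\psi_{k-1}(\hat B_{k-1})&\ge pr_k^2+EI_k\psi_k(\tilde B_k)\\
&\ge pr_k^2+EI_k\psi_k(\hat B_k)-(D_k-D_{k-1}).
\end{align*}
Summing over $k$, we get $D_n\ge p\sum r_k^2-\psi_0(0)$.

It remains to bound $\psi_0(0)$. Suppose that a cut of radius $r$ at $z$ changes $\psi$ to $\psi^+=\psi+w$. The function $w$ vanishes outside $(z-r,z+r)$, and $(\psi^+)''=-2$ inside. So $\int(\psi^+)'w'=2\int w$. It follows that the cut decreases $\int((\psi')^2-4\psi)$ by exactly $\int(w')^2$. This quantity starts at zero, so
\[
\sum_{\rm cuts}\int(w')^2\le4\int\psi_0 .
\]
Also $\int w=-\int(y-z)w'\le(2r^3/3)^{1/2}\|w'\|_{L^2}$. Since $\int\psi_0=\sum_{\rm cuts}\int w$, Cauchy--Schwarz yields
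\[
\int\psi_0\le\frac83\sum_k|\Gamma_{k-1}|\,r_k^3 .
\]
By convexity, $\psi_0(y)\ge(\psi_0(0)+sy-y^2)_+$ for some $s$. Thus $\int\psi_0\ge\frac43\psi_0(0)^{3/2}$, which finishes the proof.
\end{proof}

\subsection{Integral functionals of a Wiener process}

Lemma \ref{coin} says that about $\sqrt n$ states are needed to follow $n$ steps of size $h$ to within a small fraction of $h\sqrt n$. If the starting value is spread over a range of order one, the memory must also tell apart about $1/(h\sqrt n)$ positions. We now show that these two requirements multiply.

\begin{Proposition}\label{est}
For every $\kappa\ge1$ there is $\eta\in(0,1)$ with the following property. Let $\Xi=(X,S)$ be a Markov process, where $S$ has at most $M$ values and $X$ is a scalar Wiener process for the filtration of $\Xi$. Let $\varphi$ be Borel, $|\varphi|\le1$, and put
\[
U_t=\int_0^t\varphi(s,X_s)\,ds,\qquad t_k=t_0+kh,\qquad\xi_k=U_{t_k}-U_{t_{k-1}}\quad(1\le k\le n).
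\]
Assume that
\begin{itemize}
\item[i)] $E\Var(\xi_k\mid X_{t_{k-1}},X_{t_k})\ge2h^2/\kappa$ for all $k$;
\item[ii)] given $X_{t_0}$, the variable $U_{t_0}$ has a density bounded by $g(X_{t_0})$, where $Eg(X_{t_0})\le\kappa$.
\end{itemize}
If $Mh\le\eta$, then every $\cG_{t_n}$-measurable $\hat U$ satisfies
\[
P\big(|U_{t_n}-\hat U|>\eta h\sqrt n\,\big)>\eta .
\]
\end{Proposition}
\begin{proof}
We write the index $k$ for the time $t_k$ and put $\Delta=h\sqrt n$. Let $\eta\le1/2$, and suppose that $\mathcal B=\{|U_n-\hat U|>\eta\Delta\}$ has probability at most $\eta$.

\emph{Step 1: extracting signs.} Using additional randomness, draw $\xi_k'$ from the conditional law of $\xi_k$ given $(X_{k-1},X_k)$, independently for each $k$. Write
\[
\xi_k=\bar\xi_k+r_k\epsilon_k,\qquad\bar\xi_k=\tfrac12(\xi_k+\xi_k'),\qquad r_k=\tfrac12|\xi_k-\xi_k'|,
\]
where $\epsilon_k$ is an independent fair sign if $r_k=0$. Then $r_k\le h$, and $Er_k^2\ge h^2/\kappa$ by i). Let $\cH_0$ be generated by all the $X_k,\bar\xi_k,r_k$, and let $\cH=\cH_0\vee\sigma(U_0)$. By the symmetry between $\xi_k$ and $\xi_k'$, the signs are independent and fair given $\cH$. We have $U_k=\bar U_k+B_k$, where
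\[
\bar U_k=U_0+\sum_{i\le k}\bar\xi_i,\qquad B_k=\sum_{i\le k}r_i\epsilon_i .
\]

By the Markov property, the joint law of all these variables is built from the law of $(U_0,X_0,S_0)$, the successive kernels
\[
p_k(dx_k,d\xi_k,d\xi_k'\mid x_{k-1})\;q_k(s_k\mid s_{k-1},x_{k-1},x_k,\xi_k),
\]
and a last kernel for $\hat U$ given $(x_n,s_n)$. The kernel $p_k$ does not involve $s_{k-1}$, because $X$ is a Wiener process for the filtration of $\Xi$. Consequently, given $\cH$, the sequence $(\epsilon_k,S_k)$ satisfies the hypothesis of Lemma \ref{coin}. Moreover, $\hat U$ and $B_n$ are independent given $\cH$ and $S_n$.

\emph{Step 2: few states are in use given $\cH$.} Let $\mu_k(X_k,S_k)$ be a conditional median of $U_k$ given $\Xi_k$. It is also a median given $\cG_k$. The variable $\hat U-(U_n-U_k)$ is $\cG_k$-measurable and lies within $\eta\Delta$ of $U_k$ outside $\mathcal B$. So it lies within $\eta\Delta$ of $\mu_k$ whenever $P(\mathcal B\mid\cG_k)<1/2$. Apply Doob's inequality to the reverse martingale $P(\mathcal B\mid\cG_k)$. With probability at least $1-3\eta$, we get $|U_k-\mu_k|\le2\eta\Delta$ for all $k$.

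By Kolmogorov's inequality, $\max_k|B_k|\le\Delta/\sqrt\eta$ with probability at least $1-\eta$. Hence the $\cH$-measurable sets
\[
\Gamma_k=\{s:\ |\mu_k(X_k,s)-\bar U_k|\le2\Delta/\sqrt\eta\,\}
\]
satisfy $P(S_k\in\Gamma_k\text{ for all }k)\ge1-4\eta$. Given $\cH_0$, the density of $\bar U_k$ is bounded by $g(X_0)$, by ii) and the Markov property of $X$. Thus $E|\Gamma_k|\le4\kappa M\Delta/\sqrt\eta$.

Apply Lemma \ref{coin} given $\cH$ and take expectations. Using $\sum r_k^2\le\Delta^2$, Jensen's inequality and $Mh\le\eta$, we obtain
\begin{equation}\label{low}
E\Var(B_n\mid\cH,S_n)\ge\Delta^2\big(\kappa^{-1}-4\eta-(8\kappa\sqrt\eta\,)^{2/3}\big).
\end{equation}

\emph{Step 3: the opposite bound.} Let $\hat B$ be the projection of $\hat U-\bar U_n$ onto $[-\lambda\Delta,\lambda\Delta]$, where $\lambda=\eta^{-1/4}$. Since $EB_n^4\le3\Delta^4$,
\[
\|B_n-\hat B\|_2\le\|(|B_n|-\lambda\Delta)_+\|_2+\eta\Delta+2\lambda\Delta P(\mathcal B)^{1/2}\le5\eta^{1/4}\Delta .
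\]
By the conditional independence in Step 1, the left side of \eqref{low} is at most $25\sqrt\eta\,\Delta^2$. This contradicts \eqref{low} if $\eta$ is small in terms of $\kappa$.
\end{proof}

\section{Lower Bounds and Exact Rates}\label{sec:low}

\subsection{A family of scalar problems}

We want to apply Proposition \ref{est} to $\varphi=\sin(2^jx)$. This function cannot be the running reward, because its Lipschitz constant is large. We shall make it the optimal \emph{action}, and a Lipschitz penalty is enough for that.

Take numbers $\ell_j\ge0$, $j\ge3$, such that $4^j\ell_j$ is an integer and $\sum\ell_j\le1/2$. Starting at time $2$, place consecutive intervals $J_3,J_4,\dots$ of lengths $\ell_j+2^{1-j}$. They lie in $[2,3]$. The function $\chi_j(t)=\min\{1,2^j\dist(t,\R\setminus J_j)\}$ equals one on a closed interval $J_j^\circ$ of length $\ell_j$. Define
\begin{align*}
\varphi(t,x)&=\min\{1,(2-t)_+\}\tanh x+\sum_{j\ge3}\chi_j(t)\sin(2^jx),\\
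\pi(a,t,x)&=\inf_{s\in[0,4],\,z\in\R}\big\{|a-\varphi(s,z)|+|t-s|+|x-z|\big\},\qquad |a|\le1.
\end{align*}
Thus $\pi$ is the distance to the graph of $\varphi$. It is $1$-Lipschitz in each variable, and $0\le\pi\le2$.

The function $\varphi$ is $2^j$-Lipschitz in each variable for times up to the end of $J_j$. This end lies at distance $2^{-j}$ from $J_j^\circ$, and $|\varphi|\le1$. So for $t\le\max J_j^\circ$ and all $s,x,z$ we have $|\varphi(t,x)-\varphi(s,z)|\le2^{j+1}(|t-s|+|x-z|)$. Hence
\begin{equation}\label{pen}
|a-\varphi(t,x)|\le2^{j+1}\pi(a,t,x),\qquad t\le\max J_j^\circ.
\end{equation}

Our problem has $d=1$, $T=4$, $x_0=0$, $A=[-1,1]^2$ and
\begin{equation}\label{example}
\sigma=1,\qquad b=-a_1,\qquad f=a_1+\min\{a_2,\,1-\pi(a_1,t,x)\},\qquad\Phi(x)=x.
\end{equation}
It satisfies (A$_0$) with constants independent of $(\ell_j)$, and $F\le4$. The action $a_1$ transfers value from $X$ to $Y$. Their sum $Z=X+Y$ satisfies
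\[
Z_t=W_t+\int_0^t\beta_s\,ds,\qquad\beta_t=\min\{\alpha^2_t,\,1-\pi(\alpha^1_t,t,X_t)\}\in[-1,1],
\]
and $G=Z_4$.

Conversely, every progressively measurable $\beta$ with values in $[-1,1]$ is obtained by taking $\alpha^1_t=\varphi(t,X_t)$ and $\alpha^2=\beta$. The equation for $X$ is then solvable path by path. Indeed, $\varphi$ is bounded, is Lipschitz up to any time before the accumulation point of the $J_j$, and vanishes after that point.

With unlimited memory, minimising $E(Z_4-c)^2$ is therefore the bounded-drift problem of Bene\v s \cite{Ben}. We record what we need about it. The equation $dV=-\sgn V\,dt+dW$, with $\sgn0=1$, has a unique strong solution \cite{Zv}. Let $m(t,z)=E(V_t\mid V_0=z)$ and $q(z)=z-m(1,z)$.

\begin{Lemma}\label{benes}
The function $m(t,\cdot)$ is odd, and $0\le m(t,z)\le z$ for $z\ge0$. The function $q$ has a continuous positive derivative. Given a strategy, $c\in\R$ and $s\in[0,4)$, let $Z^*$ agree with $Z$ up to time $s$ and then have drift $\beta^*_t=-\sgn(Z^*_t-c)$. Then
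\begin{multline}\label{gap}
E(Z_4-c)^2-E(Z_4^*-c)^2\\
=E(Z_4-Z_4^*)^2+2E\int_s^4m(4-t,Z_t^*-c)(\beta_t-\beta_t^*)\,dt,
\end{multline}
and the integrand is non-negative.
\end{Lemma}
\begin{proof}
By symmetry, $m(t,\cdot)$ is odd and paths that hit zero contribute nothing to it. So for $z\ge0$ it is the mean of a Wiener process with drift $-1$ stopped at zero, and it lies in $[0,z]$. With $\mathfrak n$ the standard normal density, the reflection formula gives
\[
m(1,z)=\int_0^\infty y\,\big[\mathfrak n(y-z+1)-e^{2z}\mathfrak n(y+z+1)\big]\,dy,\qquad z\ge0.
\]
Differentiate, and use $e^{2z}\mathfrak n(y+z+1)=e^{-2y}\mathfrak n(y+z-1)$. For all real $z$ we get
\[
q'(z)=\int_0^\infty\big(1+(2y-1)e^{-2y}\big)\,\mathfrak n(y+|z|-1)\,dy>0 .
\]
For \eqref{gap}, expand the square, write $Z_4-Z_4^*=\int_s^4(\beta_t-\beta_t^*)\,dt$, and condition $Z_4^*-c$ on the past at time $t$. The integrand is non-negative because $|\beta_t|\le1$.
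\end{proof}

\begin{Lemma}\label{hyp}
Let $X$ be a Wiener process started at zero, and let $\ell_j>0$. Divide $J_j^\circ$ into $n=4^j\ell_j$ intervals of length $h=4^{-j}$. Then conditions i) and ii) of Proposition \ref{est} hold with an absolute constant $\kappa$.
\end{Lemma}
\begin{proof}
By scaling, the left side of i) is $h^2E\,\Theta(2^jX_{t_{k-1}})$, where
\[
\Theta(u)=E\Var\Big(\int_0^1\sin(u+W_s)\,ds\Bigm|W_1\Big).
\]
This function is continuous and periodic. It is positive, because a Brownian bridge has full support and the integral is a continuous non-constant functional on the paths with any given endpoint. This proves i).

Let $e(t)=\min(t,1-t)_+$ and $\vartheta=\int_0^1e'\,dX$. Then $\vartheta$ is standard normal and independent of $\bar X=X-\vartheta e$, and $\bar X_t=X_t$ for $t\ge1$. Given $\bar X$, the variable $U_{t_0}$ is an increasing function of $\vartheta$. Since $\tanh'u\ge\exp(-2|u|)$, its derivative is
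\[
\int_0^1e(t)\tanh'(\bar X_t+\vartheta e(t))\,dt\ge\tfrac14\exp\big(-2\max_{[0,1]}|\bar X|-|\vartheta|\big).
\]
So its density given $\bar X$ is at most $C\exp(2\max_{[0,1]}|\bar X|)$, which is integrable. Conditioning this bound on $X_{t_0}=\bar X_{t_0}$ gives ii).
\end{proof}

\subsection{The lower bound}

\begin{Theorem}\label{lower}
There are absolute constants $\theta_0,\eta,c_1>0$ such that, for problem \eqref{example} with $\theta=\theta_0$ and any sequence $(\ell_j)$ as above,
\[
v-v_M\ge c_1\ell_j4^{-j}\qquad\text{whenever }j\ge3\text{ and }M\le\eta4^j .
\]
\end{Theorem}
\begin{proof}
Take $\kappa$ from Lemma \ref{hyp} and $\eta$ from Proposition \ref{est}, and put $p=\eta^2\exp(-4)$. Choose $L>0$ such that the event $\Omega_0=\{\max_{[0,3]}|W|<L\}$ has probability at least $1-p/2$. Let $\theta_0=1/(2L+18)$. In this proof $C$ denotes absolute constants.

We may assume $\ell_j>0$. Let $\alpha$ have $M\le\eta4^j$ states, and put $\delta=v-v^\alpha$ and $c=EG+L+9$. As $|EG|\le4$, we have $L+5\le c\le L+13$. Note that $W=X+\int\alpha^1dt$ is a Wiener process for $(\cF_t)$. Let $t_n=\max J_j^\circ$ and $U_t=\int_0^t\varphi(s,X_s)\,ds$. We shall show that, if $\delta$ is small, the future of $\Xi$ determines $U_{t_n}$ too accurately.

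\emph{Step 1: the strategy must follow $\varphi$.} Let $\tau=3\wedge\inf\{t:|W_t|\ge L\}$ and $D=\int_0^\tau(1-\beta_t)\,dt\ge0$. Replace $\beta$ by $1$ before $\tau$ and keep the process $\beta$ afterwards. This gives a strategy with reward $G'=G+D$. Since $E(G+G'\mid\cF_\tau)\le2L+8$, Lemma \ref{target} yields
\[
\delta/\theta_0\ge E\big[D(2c-G-G')\big]\ge2ED .
\]
We have $\pi(\alpha_t^1,t,X_t)\le1-\beta_t$ and $dY=(\alpha^1+\beta)\,dt$. So \eqref{pen} gives
\begin{equation}\label{follow}
E\,|Y_{t_n}-t_n-U_{t_n}|\,1_{\Omega_0}\le(2^{j+1}+1)ED\le C2^j\delta .
\end{equation}

\emph{Step 2: the strategy must know $Y_3$.} Lemma \ref{target} and Lemma \ref{benes} with $s=3$ give $E(Z_4-Z_4^*)^2\le\delta/\theta_0$. By the Markov property, $E(\int_3^4\beta_t\,dt\mid\cF_3)$ is a function $\bar\beta(\Xi_3)$. Conditioning $Z_4-Z_4^*$ on $\cF_3$, we find
\[
E\big(q(Z_3-c)+\bar\beta(\Xi_3)\big)^2\le\delta/\theta_0 .
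\]
On $\Omega_0$ the variable $Z_3-c$ lies in $\mathcal I=[-2L-16,2L+16]$, where $q'$ is bounded away from zero. Let $\hat z\in\mathcal I$ minimise $|q(\hat z)+\bar\beta(\Xi_3)|$, and put $\hat Y=\hat z+c-X_3$. Then $\hat Y$ is a function of $\Xi_3$, and
\begin{equation}\label{know}
E\,|Y_3-\hat Y|\,1_{\Omega_0}\le C\sqrt\delta .
\end{equation}

\emph{Step 3: conclusion.} The variable $\hat U=\hat Y-(Y_3-Y_{t_n})-t_n$ is $\cG_{t_n}$-measurable. By \eqref{follow} and \eqref{know},
\begin{equation}\label{both}
E\,|U_{t_n}-\hat U|\,1_{\Omega_0}\le C(\sqrt\delta+2^j\delta).
\end{equation}
Let $P'$ have density $\exp(\int_0^4\alpha^1dW-\frac12\int_0^4(\alpha^1)^2dt)$ with respect to $P$. Under $P'$ the process $X$ is a Wiener process for $(\cF_t)$. For each $t$ the density is the product of an $\cF_t$-measurable and a $\cG_t$-measurable factor, so $\Xi$ is still Markov. Proposition \ref{est} therefore applies under $P'$, with
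\[
\Delta:=h\sqrt n=2^{-j}\sqrt{\ell_j}.
\]
The density has second moment at most $\exp(4)$. By Cauchy--Schwarz, $P(|U_{t_n}-\hat U|>\eta\Delta)\ge p$. So the left side of \eqref{both} is at least $\eta p\Delta/2$. Since $\Delta\le2^{-j}$, this forces $\delta\ge c_1\Delta^2$.
\end{proof}

The restriction to $\theta_0$ is only a normalisation. For another $\theta>0$, multiply $f$ and $\Phi$ by $\theta_0/\theta$. This multiplies every $v^\alpha$ by $\theta_0/\theta$ and preserves the ratio in \eqref{main}. From now on, ``a problem of type \eqref{example}'' includes this rescaling.

\begin{Corollary}\label{cor}
Let $\theta>0$. There is an absolute constant $c_2>0$ such that the following hold.
\begin{itemize}
\item[i)] For each $M\ge1$, some problem of type \eqref{example} has $v-v_M\ge c_2/(\theta M)$. Consequently \eqref{main} holds.
\item[ii)] One problem of type \eqref{example} has $v-v_M\ge c_2/(\theta M\log^2M)$ for all $M\ge2$.
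\item[iii)] For every positive sequence $\omega_M\to0$, some problem of type \eqref{example} has $\limsup_{M}M(v-v_M)/\omega_M=\infty$.
\end{itemize}
\end{Corollary}
\begin{proof}
The least $j\ge3$ with $M\le\eta4^j$ satisfies $4^j\le CM$. For i), take $\ell_j=1/2$ for this $j$ and let all other lengths be zero. Together with Theorem \ref{upper}, this gives \eqref{main}. For ii), take $\ell_j=4^{-j}\lfloor4^j/j^2\rfloor$ for all $j\ge3$.

For iii), choose $3\le j_1<j_2<\dots$ such that $M_k=\lfloor\eta4^{j_k}\rfloor\ge1$ and $\omega_{M_k}\le4^{-k}$. Take $\ell_{j_k}=2^{-k-1}$ and let all other lengths be zero.
\end{proof}

\subsection{A continuum of exact rates}

When the lengths $\ell_j$ decay geometrically but not too fast, Theorem \ref{lower} gives the right order for the individual problem.

\begin{Theorem}\label{exact}
For every $\theta>0$ and $\gamma\in(1,4/3)$ there are a problem of type \eqref{example} and a constant $C$ such that, for all large $M$,
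\[
C^{-1}M^{-\gamma}\le v-v_M\le CM^{-\gamma}.
\]
\end{Theorem}
\begin{proof}
We may take $\theta=\theta_0$. Let $\ell_j=4^{-j}\lfloor c_\gamma4^{j(2-\gamma)}\rfloor$, with $c_\gamma>0$ so small that $\sum\ell_j\le1/2$. Theorem \ref{lower} gives the lower bound.

Let $1/h$ be a large integer. By \eqref{dual}, it suffices to find, for every $c$, a strategy with at most $C/h$ states that minimises $E(G-c)^2$ to within $Ch^\gamma$. Here and below $C$ depends only on $\gamma$. We use
\[
\alpha_t^1=\varphi(t,X_t),\qquad\alpha^2_t=\beta_t=-\sgn(X_t+\hat Y_t-c),
\]
where the register $\hat Y_t\in h\mathbb Z$ starts at zero. Then $X$ does not depend on $\hat Y$, and $Y=U+\int\beta\,dt$. The register receives increments of two kinds, one for each term.

\emph{Increments for $U$.} Cut each $J_j$ with $4^j\le1/h$ into pieces of length at most $(2^{-j}h)^{2/3}$. Cut the union of the other $J_j$ into pieces of length at most $h$, and the rest of $[0,4]$ into pieces of length at most $h^{2/3}$. As $|J_j|\le C4^{-j(\gamma-1)}$, the number of pieces can be taken to be
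\[
n\le Ch^{-2/3}\Big(1+\sum_{4^j\le1/h}4^{j(4/3-\gamma)}\Big)+Ch^{-1}\sum_{4^j>1/h}4^{-j(\gamma-1)}\le Ch^{\gamma-2}.
\]
In a piece of length $l$, choose an independent uniform time $s$. At that time add $l\varphi(s,X_s)$ to the register, rounded at random and without bias to a neighbouring point of $h\mathbb Z$.

Given $X$, the errors made in different pieces are independent and centred. If $\varphi$ is $K$-Lipschitz on the piece, the error has $L^4$ norm at most $h+CKl^{3/2}$, and it is always at most $h+2l$. So this norm is at most $Ch$ for every piece. By Burkholder's inequality, the largest accumulated error has squared $L^4$ norm at most $Cnh^2+Ch^{4/3}\le Ch^\gamma$. The term $h^{4/3}$ covers the times inside a piece.

\emph{Increments for $\int\beta\,dt$.} In each interval $[kh,(k+1)h)$, read $\beta$ at an independent uniform time and store it in one bit. Add $h$ times this value to the register at time $(k+1)h$. The path of $\beta$ in the interval does not depend on the reading time. So the errors are martingale differences, given $W$ and the randomness used for $U$. They are bounded by $2h$ and vanish when $\beta$ is constant on the interval.

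\emph{The total error.} Let $\mathcal E=\sup_t|Y_t-\hat Y_t|$, and let $Z^*$ be as in Lemma \ref{benes} with $s=0$. If $Z_t-Z_t^*>\mathcal E$, then $X_t+\hat Y_t>Z_t^*$ and so $\beta_t\le\beta_t^*$. The same argument applies with the signs reversed. Hence
\begin{equation}\label{close}
|Z-Z^*|\le\mathcal E,\qquad|X+\hat Y-Z^*|\le2\mathcal E .
\end{equation}
Let $\Lambda$ be the maximum of the local time of $Z^*$ at time $4$ over all levels, and let $\omega$ be the modulus of continuity of $Z^*$ at lag $h$. By Girsanov's theorem and the corresponding Brownian estimates, $\|\Lambda\|_4\le C$ and $\|\omega\|_4\le Ch^{1/3}$, uniformly in $c$.

If $\beta$ is not constant on $[kh,(k+1)h)$, then \eqref{close} shows that $|Z^*-c|\le2\mathcal E+\omega$ throughout that interval. There are at most $2(2\mathcal E+\omega)\Lambda/h$ such intervals. Burkholder's inequality now gives
\[
\|\mathcal E\|_4^2\le Ch^\gamma+Ch\,\|(\mathcal E+\omega)\Lambda\|_2\le Ch^\gamma+Ch\|\mathcal E\|_4 .
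\]
Since $|\hat Y|\le8+nh\le C$, the variable $\mathcal E$ is bounded. Therefore $\|\mathcal E\|_4^2\le Ch^\gamma$.

By \eqref{close}, $\beta_t\ne\beta_t^*$ only if $|Z_t^*-c|\le2\mathcal E$. So Lemma \ref{benes} yields
\[
E(Z_4-c)^2-E(Z_4^*-c)^2\le E\mathcal E^2+32E(\mathcal E^2\Lambda)\le Ch^\gamma ,
\]
and by the same lemma $Z^*$ is optimal for the target $c$. Fix a realisation of the reading times and rounding thresholds for which this bound holds. Then $X$, the register and the stored bit form a Markov process, and there are at most $C/h$ memory states.
\end{proof}

\section{Concluding Remarks}

Under (A$_0$) and for $\theta>0$, the auxiliary variable $y$ of \cite{AV} can be replaced by a counter and one bit. Accuracy $\delta$ is then reached with $O(1+\theta(FT)^2/\delta)$ states, whatever the dimension, the ellipticity and the Lipschitz constants. No other use of a finite memory improves the order $1/\delta$ on this class. By Corollary \ref{cor} iii), this remains so if the constant is allowed to depend on the problem. Theorem \ref{exact} shows that individual problems in the class have a continuum of different exponents.

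Two questions are left open. We do not know whether a single problem can lose a fixed multiple of $1/M$ for every $M$. We have also not treated the risk-seeking case $\theta<0$, where the proof of Lemma \ref{cov} does not apply.

\end{document}
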